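\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\up}[1]{\lceil #1\rceil_Q}

\title{\textbf{An Approximation Scheme for the Full\\ Memory-Time Frontier of Prefix Caches}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prefix cache saves recomputation by occupying memory over time. Gupta showed
that one minimum cut finds the best static group timeouts when this memory-time
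has a price. Prices reach only the convex hull of the tradeoff, and on a trace
with $M$ block lookups they can overspend on a hit target by a factor $\Omega(M)$.
We recover the entire tradeoff. For any forest of groups and any budget $B$, a
deterministic $M^{O(1/\eps)}$-time algorithm returns one timeout profile that uses
at most $(1+\eps)B$ memory-time and earns at least the reward of every profile
within budget $B$. Timeouts may be unordered and real-valued, and the forest may
have any depth. Any other grouping is covered after refinement to a forest. The
proof encodes prefix hits by monotone staircases and rounds them into a family of
polynomial size. The exponent must grow with $1/\eps$ unless
$\mathrm{FPT}=\mathrm{W}[1]$, and its order is optimal under the Strongish Planted
Clique Hypothesis. Conditional lower bounds also show that neither the budget
slack nor the refinement can be dropped.
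\end{abstract}

\section{Introduction}
A language-model server can skip the prefill of a prompt prefix whose key--value
(KV) blocks are still stored. One way to control such a store is to divide the
blocks into groups and give each group a timeout, which restarts at every access.
On a recorded trace, a timeout profile $\tau$ earns a reward $H(\tau)$ for usable
prefix blocks and occupies $C(\tau)$ block-seconds. The groups interact, because
a stored block is usable only if all blocks before it are stored too.

Gupta \cite[Theorems 2 and 3]{gupta} proved that $H-\lambda C$ can be maximized
exactly by one minimum cut, for any price $\lambda\geq0$. An operator is often
given a memory-time budget or a hit target instead of a price. As Gupta points
out, the cut does not solve these problems. His treatment of budgets draws one of
two profiles at random and meets the budget in expectation, so the profile
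actually drawn may exceed it by a large factor.

Three questions remain. Can a single profile match the best reward at every
budget, including budgets that no price supports? Can it be found in polynomial
time when timeouts are unrestricted and the group hierarchy is deep? And which
losses are unavoidable? Write $H^*(B)=\max\{H(\tau):C(\tau)\leq B\}$. Our answers
are as follows.
\begin{enumerate}
\item For every forest grouping, budget $B$ and $\eps\in(0,1)$, we compute in
time $M^{O(1/\eps)}$ a profile with
\[
 H(\tau)\geq H^*(B),\qquad C(\tau)\leq(1+\eps)B,
\]
where $M$ is the number of block lookups (Theorem~\ref{thm:main}). No reward is
lost. The result covers a separate timeout for every physical block.
\item In the same time we compute a short list of profiles that is exact at every
price and meets every attainable hit target within a factor $1+\eps$ of the least
memory-time (Corollary~\ref{cor:frontier}). Priced optima alone, and ordered
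timeouts alone, can lose a factor $\Omega(M)$ (Proposition~\ref{prop:gap}).
\item For unit rewards and a shared grid of fixed size, we compute the whole
frontier of a forest grouping exactly in polynomial time (Theorem~\ref{thm:grid}).
\item Under stated complexity hypotheses, the exponent $O(1/\eps)$, the budget
slack and the forest structure are each necessary (Theorem~\ref{thm:hard}).
\end{enumerate}
The cache model and the priced optimum are Gupta's. The new ingredients are the
staircase form of the hit conditions, the rounding of staircases, and the
reductions showing that the guarantee is sharp.

\section{Relation to prior work}
\paragraph{Timeouts and prefix placement.}
Optimal cache timers for independent objects have been studied under stochastic
arrivals \cite{ferragut}. For prefix trees, PrefixPlace finds a most profitable
parent-closed set of chunks within a size budget by an exact dynamic program
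\cite{prefixplace}. That subproblem has additive profits and one binary decision
per chunk. In ours, the value of a timeout depends on the timeouts of all
ancestors.

\paragraph{The closest formulations.}
Kareto allocates group timeouts under a storage budget by multi-start numerical
optimization \cite{kareto}. Gupta \cite{gupta} accounts for contiguous prefixes
exactly and reduces the priced problem to maximum closure \cite{picard}. He also
gives a dynamic program for \emph{coherent} profiles, in which no group has a
longer timeout than its parent. We know of no earlier approximation guarantee for
a deterministic budget or hit target in this model.

\paragraph{Budgets with conjunctive rewards.}
Buying a bounded number of items so as to complete many sets is the Densest
$k$-Subhypergraph problem. Chlamt\'a\v{c} et al.\ solve it exactly on interval
hypergraphs \cite{chlamtac}. A chain of groups with one positive timeout choice
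produces interval requirements of this kind. With many choices, a hit requires a
nested family of intervals, and Section~\ref{sec:hard} shows that the exact
problem becomes NP-hard.

\paragraph{Rounding and state compression.}
Approximate Pareto sets were studied in general by Papadimitriou and Yannakakis
\cite{py}. We also borrow an idea from weighted flow-time scheduling. Batra, Garg
and Kumar smooth a logarithmically long sequence of budgets so that it can be
guessed in polynomial time \cite{bgk}; see also \cite{rw}. We smooth the scales at
which staircases are rounded.

\section{Trace model and the limits of pricing}\label{sec:model}
We work in the model of \cite{gupta}. Requests arrive during $[0,T]$, and request
$r$ lists blocks $b_{r,1},\ldots,b_{r,L_r}$. Each block determines the prefix that
precedes it. Put $M=\sum_rL_r$ and assume $M\geq2$. Block $b$ belongs to group
$g(b)$, and there are $G\leq M$ nonempty groups. A \emph{profile} gives each group
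a timeout from a set $Q$, which is either $\R_+$ or a finite shared grid
containing $0$.

The \emph{age} $a_{r,d}>0$ is the time from the last strictly earlier access of
$b_{r,d}$ to the arrival of $r$. It is infinite if there is no such access. Given
rewards $w_{r,d}\geq0$, set
\[
 H(\tau)=\sum_{r,d}w_{r,d}\,
 \ind\{a_{r,j}\leq\tau_{g(b_{r,j})}\text{ for all }j\leq d\}.
\]
Each distinct access time of a block starts an \emph{exposure}, which lasts until
the next such time, or until $T$ if there is none. Let $\mathcal E_g$ be the
multiset of exposure lengths in group $g$. The memory-time is
\[
 C(\tau)=\sum_gC_g(\tau_g),\qquad C_g(q)=\sum_{e\in\mathcal E_g}\min\{q,e\}.
\]
Inputs are rational. Our running times count arithmetic operations after the input
has been read and sorted, and all numbers have polynomial bit length. For a finite
grid, we include in this preprocessing the location of each age in the grid.

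\begin{lemma}[Ages and exposures]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Ages are nondecreasing along each request.
\item Each $C_g$ is nondecreasing and concave, with $C_g(0)=0$ and
$C_g(\alpha q)\leq\alpha C_g(q)$ for $\alpha\geq1$. Also $\sum_gC_g(q)\leq Mq$.
\item If a lookup in group $g$ has age $a\leq\tau_g$, then $a\leq C(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A request containing a block also contains its predecessor, which gives (a). The
properties in (b) follow term by term, as there are at most $M$ exposures. A finite
age is the length of an exposure of the same block, which gives (c).
\end{proof}

A \emph{forest grouping} comes with a rooted forest on the groups such that the
predecessor of any non-root block $b$ lies in $g(b)$ or in the parent $p(g(b))$.
Per-block timeouts, depth bands, prefix subtrees and all four groupings evaluated
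in \cite{gupta} are of this type. Other groupings can be split into one.

\begin{lemma}[Forest refinement]\label{lem:refine}
Every grouping has a refinement that is a forest grouping and is computable in
polynomial time. Each profile of the original grouping induces a profile of the
refinement with the same $H$ and $C$.
\end{lemma}
\begin{proof}
Label a block by the sequence of groups on its prefix, including its own group,
with consecutive repetitions collapsed. The parent of a label is obtained by
deleting its last entry. Give each label the timeout of its last entry.
\end{proof}

Thus a guarantee against all real profiles of the refinement holds against all
profiles of the original grouping, on any product of grids. Until
Section~\ref{sec:hard}, we assume a forest grouping. Neither optimizer of
\cite{gupta} gives a useful guarantee for a hit target.

\begin{proposition}[Prices and ordering can overspend]\label{prop:gap}
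With unit rewards and $Q=\R_+$, there are traces and attainable hit targets for
which every priced optimum meeting the target uses $\Omega(M)$ times the least
memory-time. The same is true of coherent profiles.
\end{proposition}
\begin{proof}
Let $T=1$. Group 1 is one root block, requested at times $0$ and $1$. Group 2 has
$n$ root blocks, each requested once at time $0$ and twice at time $1$. A timeout
of at least $1$ earns utility $1-\lambda$ in group 1 and $n(2-\lambda)$ in group 2.
A shorter timeout earns no hit. A priced optimum with a hit in group 1 has
$\lambda\leq1$, and so retains group 2 as well. Hence every priced optimum with
$H\geq1$ has $C\geq n$, whereas the profile $(1,0)$ has $H=C=1$.

Next let $T=n\geq3$ and group blocks by depth. Request $(b,b')$ at times $0$ and
$n$, request $b$ at time $n-1$, and request $n$ further root blocks at time $0$.
The profile $(1,n)$ has $H=2$ and $C=2n+2$. Two hits must include $b$ at time $n-1$
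or $b'$ at time $n$. Under coherence either one forces $\tau_1\geq n-1$, so
$C\geq n(n-1)$. Both traces have $M=\Theta(n)$.
\end{proof}

\section{Staircase certificates and the dynamic program}\label{sec:stairs}
For a group $v$ of depth $h$, let $v_1,\ldots,v_h=v$ be its root path. A
\emph{staircase} at $v$ is a map $x$ on this path with
$0\leq x(v_1)\leq\cdots\leq x(v_h)$. It represents lower bounds on the timeouts
along the path, and it certifies the reward
\[
 R_v(x)=\sum_{(r,d):\,g(b_{r,d})=v}w_{r,d}\,
 \ind\{a_{r,j}\leq x(g(b_{r,j}))\text{ for all }j\leq d\}.
\]
This quantity is nondecreasing in $x$. If the parent of $v$ has staircase $y$, the
\emph{charge} of $x$ is
\begin{equation}\label{eq:charge}
 c_v(x\mid y)=C_v(x(v))+\sum_{j<h}\bigl[C_{v_j}(x(v_j))-C_{v_j}(y(v_j))\bigr]_+ .
\end{equation}
At a root the sum is empty. A group may therefore demand more of an ancestor than
its parent did, provided it pays the difference. Two branches may pay for the same
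increase. Allowing this double payment lets us round the branches separately.

A \emph{plan} chooses one staircase $x^v$ at every group. Its reward is
$\sum_vR_v(x^v)$, and its charge is $\sum_vc_v(x^v\mid x^{p(v)})$.

\begin{lemma}[Plans and profiles]\label{lem:plan}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For any profile $\tau$, the suffix minima
$x^v(v_j)=\min\{\tau_{v_j},\ldots,\tau_{v_h}\}$ form a plan with reward $H(\tau)$
and charge $C(\tau)$.
\item For any plan, let $\tau_u$ be the maximum of $x^v(u)$ over all $v$ in the
subtree of $u$. Then $H(\tau)$ is at least the reward of the plan, and $C(\tau)$ is
at most its charge.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), every certified lookup is a hit, since $x^v\leq\tau$ on the path.
Conversely, let $(r,d)$ be a hit in group $v$, and let $j\leq d$. Every group $u$
on the path from $g(b_{r,j})$ to $v$ contains some $b_{r,j'}$ with
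$j\leq j'\leq d$. Lemma~\ref{lem:basic}(a) gives
$\tau_u\geq a_{r,j'}\geq a_{r,j}$. Taking the minimum over $u$ shows that the hit
is certified. Suffix minima cannot increase from parent to child, so the charge at
$v$ is $C_v(\tau_v)$.

For (b), again $x^v\leq\tau$, which proves the claim on rewards. Fix $u$ and a
group $v$ with $x^v(u)=\tau_u$. Telescoping along the path
$u=u_0,u_1,\ldots,u_t=v$ gives
\[
 C_u(\tau_u)\leq C_u(x^u(u))+
 \sum_{i=1}^t\bigl[C_u(x^{u_i}(u))-C_u(x^{u_{i-1}}(u))\bigr]_+ .
\]
These are terms of the plan's charge, and different groups $u$ use different
terms. All terms are nonnegative, so summing over $u$ finishes the proof.
\end{proof}

Suppose that each $x^v$ is restricted to a family $\F_v$ of at most $F$
staircases. Attach all roots to a dummy group with one empty staircase and no
reward. For $x\in\F_v$, let $\mathcal D_v(x)$ consist of the nondominated
(charge, reward) pairs in
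\begin{equation}\label{eq:dp}
 (0,R_v(x))+\sum_{u:\,p(u)=v}\ \bigcup_{y\in\F_u}
 \Bigl((c_u(y\mid x),0)+\mathcal D_u(y)\Bigr),
\end{equation}
where sums of sets are Minkowski sums. Once $x$ is fixed, the child subtrees are
independent. By induction, the list at the dummy group contains exactly the
nondominated pairs of all permitted plans, and traceback recovers those plans. We
add one child at a time and discard dominated pairs after each addition. If either
coordinate is confined to a set of $P$ values, the computation takes
$F^2(MP)^{O(1)}$ time.

\begin{theorem}[Exact grid frontier]\label{thm:grid}
Suppose rewards are unit, the forest has depth $D$, and $Q$ has $K$ positive
elements. All nondominated pairs $(C,H)$, each with a profile attaining it, can be
computed in time $\binom{D+K}{K}^2M^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\F_v$ contain all $Q$-valued staircases; there are at most $\binom{D+K}{K}$.
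Rewards lie in $\{0,\ldots,M\}$. By Lemma~\ref{lem:plan}, plans and profiles have
the same nondominated pairs.
\end{proof}

\section{Rounded staircases and the approximation scheme}\label{sec:scheme}
A geometric grid of accuracy $\eps$ has about $\eps^{-1}\log M$ values. On a deep
forest, enumerating its staircases takes quasi-polynomial time. We now construct a
family of polynomial size that suffices.

Fix $B>0$ and an integer $m\geq2$. Set $I=\lceil\log_2(2mM)\rceil$ and $K=mI$, and
define \emph{levels}
\[
 q_0=\frac{B}{mM},\qquad
 q_{(i-1)m+j}=2^{i-1}\Bigl(1+\frac jm\Bigr)q_0
 \quad(1\leq i\leq I,\ 1\leq j\leq m).
\]
Then $q_K\geq2B$ and $q_k\leq(1+1/m)q_{k-1}$. Level $k$ lies in \emph{band}
$i(k)=\lceil k/m\rceil$. Put
\[
 \Delta_k(v)=C_v(q_k)-C_v(q_{k-1}),\qquad
 \mu_i(v)=2\bigl(C_v(2^{i-1}q_0)-C_v(2^{i-2}q_0)\bigr)\geq0.
\]
For $k$ in band $i$, the interval $[q_{k-1},q_k]$ lies to the right of
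$[2^{i-2}q_0,2^{i-1}q_0]$ and is $2/m$ times as long. Concavity and telescoping
give, respectively,
\begin{equation}\label{eq:mu}
 \Delta_k(v)\leq\frac{\mu_{i(k)}(v)}m,\qquad
 \sum_{i=1}^{i(k)}\mu_i(v)\leq2C_v(q_k).
\end{equation}
The single weight $\mu_i$ thus controls all $m$ levels of its band.

\subsection{A small family of staircases}
Fix a group $v$ with root path $v_1,\ldots,v_h$. Integer \emph{cutoffs}
$0\leq\gamma_1\leq\cdots\leq\gamma_K\leq h$ define the staircase
\[
 x_\gamma(v_j)=q_{\#\{k:\,\gamma_k<j\}}.
\]
For $k\geq1$, it reaches level $k$ exactly at the depths greater than $\gamma_k$.
We shall restrict where cutoffs may lie. Let
\[
 W=\frac B{GI},\qquad J=\lceil\log_2(4GI)\rceil,\qquad
 \eta_s=\frac{2^sW}m\quad(s=0,1,\ldots),
\]
and let $P_i(j)=\mu_i(v_1)+\cdots+\mu_i(v_j)$ for $0\leq j\leq h$. Define
$\pi_{i,s}(j)$ as the least $j'\geq0$ with
$\lfloor P_i(j')/\eta_s\rfloor=\lfloor P_i(j)/\eta_s\rfloor$. This rounded depth
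depends on the path only through $v_1,\ldots,v_j$, and
\begin{equation}\label{eq:round}
 \pi_{i,s}(j)\leq j,\qquad P_i(j)-P_i(\pi_{i,s}(j))<\eta_s.
\end{equation}
The candidate cutoffs for band $i$ at scale $s$ are
\[
 \Lambda_{i,s}(v)=\{\pi_{i,s}(j):0\leq j\leq h,\ P_i(h)-P_i(j)\leq m\eta_s\}.
\]
A \emph{schedule} is an integer sequence $J=f_0\geq f_1\geq\cdots\geq f_I\geq-I$.
It \emph{allows} a pair $(i,s)$ with $1\leq i\leq I$ and $s\geq0$ if
$f_i\leq s-i\leq f_{i-1}$. Let $\F_v$ consist of the staircases $x_\gamma$ for
which there is a schedule $f$ such that every cutoff lies in
\begin{equation}\label{eq:cand}
 \{h\}\cup\bigcup_{(i,s)\text{ allowed by }f}\Lambda_{i,s}(v).
\end{equation}
The family depends only on the grouped trace, $B$ and $m$.

\begin{lemma}[Family size]\label{lem:count}
The family $\F_v$ has $(mM)^{O(m)}$ members and can be listed in that time.
\end{lemma}
\begin{proof}
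In the definition of $\Lambda_{i,s}(v)$, the integer
$\lfloor P_i(j)/\eta_s\rfloor$ takes at most $m+1$ values, and it determines
$\pi_{i,s}(j)$. Hence $|\Lambda_{i,s}(v)|\leq m+1$. There are
$\binom{J+2I}{I}\leq2^{J+2I}$ schedules. Each allows at most
$\sum_i(f_{i-1}-f_i+1)\leq J+2I$ pairs, so the set~\eqref{eq:cand} has at most
$N+1$ elements, where $N=(m+1)(J+2I)$. It supports at most
$\binom{N+K}{K}\leq2^{N+K}$ nondecreasing sequences of length $K$. Therefore
\[
 \log_2|\F_v|\leq(m+2)(J+2I)+mI=O(m\log(mM)).
\]
Enumerating the schedules and then the sequences lists the family.
\end{proof}

\subsection{Rounding a profile into the family}
\begin{lemma}[Staircase rounding]\label{lem:rounding}
Let $\sigma\in[0,2B]^G$ satisfy $C(\sigma)\leq B$. There is a plan with
$x^v\in\F_v$ for every $v$, reward at least $H(\sigma)$, and charge at most
$(1+19/m)B$.
\end{lemma}
\begin{proof}
Let $\ell(v)$ be the least $k\geq0$ with $q_k\geq\sigma_v$. If $\ell(v)\geq1$, then
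$q_{\ell(v)}\leq(1+1/m)\sigma_v$. Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:base}
 \sum_vC_v(q_{\ell(v)})\leq(1+1/m)B+Mq_0=(1+2/m)B\leq2B.
\end{equation}

\emph{Pieces and their scales.}
For $1\leq k\leq K$, a \emph{piece} of level $k$ is a connected component of the
subforest on $\{v:\ell(v)\geq k\}$. Pieces of different levels count as different,
so there are at most $GK$ pieces. For a piece $X$ of level $k$, define
\[
 \rho(X)=\sum_{v\in X}\ \sum_{i=i(k)}^{i(\ell(v))}2^{\,i(k)-i}\mu_i(v).
\]
By~\eqref{eq:mu} and~\eqref{eq:base}, we have
$\sum_v\sum_{i\leq i(\ell(v))}\mu_i(v)\leq4B$. In particular $\rho(X)\leq4B$. A
group lies in at most $m$ pieces from each band, so each $\mu_i(v)$ has coefficient
at most $m(1+\frac12+\cdots)=2m$ in $\sum_X\rho(X)$. Hence $\sum_X\rho(X)\leq8mB$.

The \emph{scale} $s(X)$ is the least integer $s\geq0$ with $2^sW\geq\rho(X)$. Then
$s(X)\leq J$ and $2^{s(X)}W\leq W+2\rho(X)$, so
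\begin{equation}\label{eq:steps}
 \sum_X\eta_{s(X)}\leq\frac{GKW+16mB}{m}=17B.
\end{equation}
Suppose a piece $X'$ of level $k+1$ lies in a piece $X$ of level $k$. Comparing
terms gives $\rho(X')\leq2^{\,i(k+1)-i(k)}\rho(X)$, and therefore
\begin{equation}\label{eq:smooth}
 s(X')-i(k+1)\leq s(X)-i(k).
\end{equation}

\emph{The plan and its reward.}
Fix $v$ of depth $h$. Let $X_1\supseteq\cdots\supseteq X_{\ell(v)}$ be the pieces
containing it, and let $\beta_k+1$ be the depth of the top group of $X_k$. Thus
$\beta_1\leq\cdots\leq\beta_{\ell(v)}<h$. Define
\[
 \gamma^v_k=
 \begin{cases}
 \displaystyle\max_{1\leq k'\leq k}\pi_{i(k'),s(X_{k'})}(\beta_{k'}),&k\leq\ell(v),\\
 h,&k>\ell(v),
 \end{cases}
\]
and let $x^v$ be the staircase with these cutoffs. For $k\leq\ell(v)$ we have
$\gamma_k^v\leq\beta_k$, so $x^v(v)=q_{\ell(v)}$. If all of $v_j,\ldots,v_h$ have
label at least $k\geq1$, then $j>\beta_k\geq\gamma^v_k$ and $x^v(v_j)\geq q_k$.
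Also $x^v\geq q_0$ throughout. Hence $x^v$ dominates the suffix minima of $\sigma$.
By Lemma~\ref{lem:plan}(a), the plan has reward at least $H(\sigma)$.

\emph{Membership in the family.}
Put $\phi_k=s(X_k)-i(k)$ for $k\leq\ell(v)$, and $\phi_k=-I$ for larger $k$.
By~\eqref{eq:smooth}, this sequence is nonincreasing, with values in $[-I,J]$. So
$f_0=J$ and $f_i=\phi_{im}$ define a schedule, and it allows $(i(k),s(X_k))$ for
every $k\leq\ell(v)$. The groups $v_{\beta_k+1},\ldots,v_h$ belong to $X_k$, whence
\[
 P_{i(k)}(h)-P_{i(k)}(\beta_k)\leq\rho(X_k)\leq m\eta_{s(X_k)}.
\]
Thus $\pi_{i(k),s(X_k)}(\beta_k)\in\Lambda_{i(k),s(X_k)}(v)$. Every cutoff of $x^v$
is one of these depths or $h$, so $x^v\in\F_v$.

\emph{The charge.}
The first terms of~\eqref{eq:charge} total at most $(1+2/m)B$ by~\eqref{eq:base}.
At a non-root group $v$, the remaining terms total
\[
 \sum_{k=1}^K\ \sum_{j:\ \gamma_k^v<j\leq\gamma_k^{p(v)}}\Delta_k(v_j).
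\]
If $k>\ell(v)$, the inner sum is empty because $\gamma_k^v=h$. If
$k\leq\min\{\ell(v),\ell(p(v))\}$, then $v$ and $p(v)$ lie in the same pieces
$X_1,\ldots,X_k$. Their $k$th cutoffs agree, and the inner sum is again empty.

In the remaining case, $\ell(p(v))<k\leq\ell(v)$. Then $v$ is the top of $X_k$ and
$\gamma_k^{p(v)}=h-1=\beta_k$. Since
$\gamma_k^v\geq\pi_{i(k),s(X_k)}(\beta_k)$, inequalities~\eqref{eq:mu}
and~\eqref{eq:round} bound the inner sum by $\eta_{s(X_k)}/m$. Each piece has one
top, so these terms total at most $17B/m$ over the forest by~\eqref{eq:steps}.
\end{proof}

\subsection{Deterministic budgets and the full frontier}
Let $\up a$ be the least element of $Q$ that is at least $a$, or $\infty$ if there
is none. Call a profile \emph{reduced} if each $\tau_g$ is $0$ or equals $\up a$
for some age $a$ in group $g$. Lowering each timeout to the nearest such value
preserves all hits and does not increase $C$. In particular $H^*(B)$, taken over
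$Q^G$, is attained by a reduced profile.

\begin{theorem}[Budgeted optimization]\label{thm:main}
For every forest grouping, nonnegative rewards, budget $B\geq0$ and
$\eps\in(0,1)$, a deterministic algorithm finds in time $M^{O(1/\eps)}$ a profile
$\tau\in Q^G$ with
\[
 H(\tau)\geq H^*(B),\qquad C(\tau)\leq(1+\eps)B.
\]
\end{theorem}
\begin{proof}
If $B=0$, the zero profile is optimal by Lemma~\ref{lem:basic}(c). Otherwise let
$m=\lceil20/\eps\rceil$. If $m>M$, enumerate the reduced profiles. A group with
$n_g$ lookups has at most $n_g+1$ choices, so there are at most $2^M\leq2^m$ of
them. We may therefore assume $m\leq M$.

Replace each age $a$ by the demand
\[
 \hat a=\begin{cases}
 \min\{\up a,2B\},&\text{if }a\leq B\text{ and }\up a<\infty,\\
 \infty,&\text{otherwise},
 \end{cases}
\]
and leave the costs unchanged. Write $\hat H$ for the resulting reward. The map
$a\mapsto\hat a$ is nondecreasing, so demands are nondecreasing along requests.
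This is the only property of ages used in Lemmas~\ref{lem:plan}
and~\ref{lem:rounding}, so both lemmas hold for $\hat H$.

Let $\tau^*$ attain $H^*(B)$, and put $\sigma^*_g=\min\{\tau_g^*,2B\}$. An age
$a\leq\tau_g^*$ in group $g$ satisfies $\up a\leq\tau_g^*$, and $a\leq B$ by
Lemma~\ref{lem:basic}(c). Thus $\hat a\leq\sigma_g^*$, and
$\hat H(\sigma^*)\geq H^*(B)$. Lemma~\ref{lem:rounding} provides a permitted plan
with reward at least $H^*(B)$ and charge at most $(1+19/m)B$.

Round each group's charge up to a multiple of $B/(mG)$. This adds at most $B/m$ to
any plan. Run~\eqref{eq:dp}, discarding pairs whose charge exceeds $(1+20/m)B$, and
select a plan of largest reward. Charges take $O(mG)$ values, so the running time
is $M^{O(m)}$ by Lemma~\ref{lem:count}. Lemma~\ref{lem:plan}(b) converts the plan to
a real profile $\sigma$ with
\[
 \hat H(\sigma)\geq H^*(B),\qquad C(\sigma)\leq(1+\eps)B<2B.
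\]

Finally, let $\tau_g$ be the largest $\up a$ over ages $a$ in group $g$ with
$\hat a\leq\sigma_g$, or $0$ if there are none. Then $\tau\in Q^G$ and
$H(\tau)\geq\hat H(\sigma)$. If $\sigma_g<2B$, then $\tau_g\leq\sigma_g$. If
$\sigma_g\geq2B$, every exposure of $g$ is shorter than $2B$, because
$C(\sigma)<2B$; so $C_g$ is already at its maximum at $\sigma_g$. In both cases
$C_g(\tau_g)\leq C_g(\sigma_g)$.
\end{proof}

Running the algorithm at budget $B/(1+\eps)$ gives a profile that respects $B$ and
earns at least $H^*(B/(1+\eps))$. All budgets can also be handled at once.

\begin{corollary}[Full frontier]\label{cor:frontier}
In time $M^{O(1/\eps)}$ one can compute a list of $O(\eps^{-1}M\log M)$ profiles in
$Q^G$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\tau\in Q^G$, some listed $\tau'$ has $H(\tau')\geq H(\tau)$ and
$C(\tau')\leq(1+\eps)C(\tau)$.
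\item For every $\lambda\geq0$, some listed profile maximizes $H-\lambda C$ exactly.
\end{enumerate}
In particular, minimizing memory-time subject to a hit target has a polynomial-time
approximation scheme.
\end{corollary}
\begin{proof}
For (a), we may assume that $\tau$ is reduced. The zero profile covers the case
$C(\tau)=0$. Otherwise $C(\tau)$ is a sum of at most $M$ terms. The largest term
$A>0$ is an exposure length or a rounded age, so it has at most $2M$ possible
values, and $A\leq C(\tau)\leq MA$. For each possible $A$, apply
Theorem~\ref{thm:main} with accuracy $\eps/3$ to the budgets $A(1+\eps/3)^j$ with
$0\leq j\leq\lceil\log_{1+\eps/3}M\rceil$. One of these budgets lies between
$C(\tau)$ and $(1+\eps/3)C(\tau)$, and $(1+\eps/3)^2\leq1+\eps$.

Part (b) combines known results. On the grids of reduced timeouts, priced optima
are read from minimum cuts of a network with $O(M)$ vertices
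\cite[Theorem 2]{gupta}. Its sink capacities are nonnegative multiples of
$\lambda$, and its other capacities are constant. For such a network, a nested
family containing a minimum cut for every $\lambda$ is computable in strongly
polynomial time \cite{ggt}. Append the corresponding $O(M)$ profiles.
\end{proof}

\section{Lower bounds on time, slack and grouping}\label{sec:hard}
Short requests can refresh different depths of a prefix at chosen times. This lets
a trace encode an arbitrary set system. Throughout this section, rewards are unit,
$Q=\R_+$, and the auxiliary symbols of Section~\ref{sec:scheme} are released.

\begin{lemma}[Set systems as traces]\label{lem:gadget}
Let $S_1,\ldots,S_R\subseteq\{1,\ldots,n\}$, and let $1/\delta$ be a positive
integer. In time polynomial in $R$, $n$, $1/\delta$ and $(1+\delta)^n$, one can
construct integers $L,Z$ and a trace grouped into the depth bands
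$[1],\ldots,[n],[n+1,\infty)$ such that the following hold for every integer
$t\geq1$.
\begin{enumerate}[label=(\alph*)]
\item If $S\subseteq\{1,\ldots,n\}$ contains $S_i$ for at least $t$ indices $i$,
then some profile has $H\geq tL$ and $C\leq Z(n+\delta(|S|+\frac12))$.
\item If $H(\tau)\geq tL$, then $S(\tau)=\{j\leq n:\tau_j\geq(1+\delta)^j\}$
contains $S_i$ for at least $t$ indices $i$, and
$C(\tau)\geq Z(n+\delta|S(\tau)|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta_j=(1+\delta)^j$, $T=\theta_{n+1}$, $L=2Rn^2+1$ and
$Z=\lceil2(2n+R(n+L))T/\delta\rceil$.

Give each $S_i$ a private path of $n+L$ blocks, requested in full at times $0$ and
$T$. Its last $L$ blocks form its \emph{tail}. For $j\leq n$, let
$\alpha_{i,j}=\theta_j$ if $j\in S_i$ and $\alpha_{i,j}=\theta_{j-1}$ otherwise, and
request the first $j$ blocks at time $T-\alpha_{i,j}$. The values $\alpha_{i,j}$
are nondecreasing in $j$. Hence at time $T$, block $j$ has age $\alpha_{i,j}$ and
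the tail blocks have age $T$. The whole tail is hit if $\tau_{n+1}\geq T$ and
$\tau_j\geq\alpha_{i,j}$ for all $j\leq n$; otherwise none of it is. Each path
offers at most $2n^2$ other hits.

For each $j\leq n$, add $\lceil Z/\theta_{j-1}\rceil$ \emph{ballast} blocks at depth
$j$, requested only at time $0$. Their proper prefixes lie on one further path of
$n-1$ blocks. These requests produce no hits, so $\lfloor H/L\rfloor$ is the number
of tails hit. The ballast costs
$\sum_{j\leq n}\lceil Z/\theta_{j-1}\rceil\min\{\tau_j,T\}$, and all other blocks
together cost at most $(n+R(n+L))T$.

For (a), take $\tau_j=\theta_j$ on $S$, $\tau_j=\theta_{j-1}$ for the other
$j\leq n$, and $\tau_{n+1}=T$. At least $t$ tails are hit, and
\[
 C\leq Z(n+\delta|S|)+(2n+R(n+L))T\leq Z(n+\delta|S|)+Z\delta/2.
\]
For (b), each tail that is hit forces $S_i\subseteq S(\tau)$ and
$\tau_j\geq\theta_{j-1}$ for all $j\leq n$. The ballast then costs at least
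$Z(1+\delta)$ at each depth in $S(\tau)$, and at least $Z$ at each other depth.
\end{proof}

We use two results on Densest $k$-Subgraph, the problem of choosing $k$ vertices of
an $N$-vertex graph that span as many edges as possible. The \emph{density} of a
vertex set is the fraction of its pairs that are edges.

The Strongish Planted Clique Hypothesis (SPCH) states that, for some
$c\in(0,\frac12)$, no $N^{o(\log N)}$-time randomized algorithm distinguishes
$\mathcal G(N,\frac12)$ from the same distribution with a planted
$\lceil N^c\rceil$-clique with error at most $\frac13$. Under SPCH, Densest
$k$-Subgraph has no constant-factor approximation in time $f(k)N^{o(k)}$ for any
$f$, even on graphs containing a $k$-clique \cite[Theorem 8]{mrs}.

Almost-ETH states that, for every $c>0$, 3SAT on $n$ variables has no
$O(2^{n^{1-c}})$-time algorithm. Under it, for every $c\in(0,1)$, no
polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in
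which every $k$ vertices have density at most $2^{-(\log N)^{1-c}}$
\cite[Theorem 1]{manurangsi}.

\begin{theorem}[Sharpness of the guarantee]\label{thm:hard}
The first three statements hold even when the groups are depth bands.
\begin{enumerate}[label=(\alph*)]
\item The guarantee of Theorem~\ref{thm:main} cannot be achieved in time
$f(1/\eps)M^{O(1)}$ for a computable $f$ unless $\mathrm{FPT}=\mathrm W[1]$, nor in
time $(M/\eps)^{O(1)}$ unless $\mathrm P=\mathrm{NP}$.
\item Under SPCH, it cannot be achieved in time $f(1/\eps)M^{o(1/\eps)}$ for any $f$.
\item Under Almost-ETH, for no constant $\alpha\geq1$ can a polynomial-time
algorithm guarantee $C\leq B$ and $H\geq H^*(B)/\alpha$.
\item Under Almost-ETH, if an arbitrary grouping must be used without refinement,
then for no constant $\alpha\geq1$ can a polynomial-time algorithm guarantee
$C\leq\alpha B$ and $H\geq H^*(B)$.
\end{enumerate}
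\end{theorem}
\begin{proof}
Take a graph with $N$ vertices and $R\geq1$ edges, and an integer $2\leq k\leq N$.
Put $t=\binom k2$ and $\nu=\lceil\log_2N\rceil$. In (a)--(c), we give each vertex
$x$ a set $D(x)\subseteq\{1,\ldots,n\}$ and apply Lemma~\ref{lem:gadget} to the
sets $D(x)\cup D(y)$, one for each edge $xy$. In each case the trace has size
$N^{O(1)}$. The families in (a) and (b) are standard designs \cite{nw} and random
dispersers, and we verify the properties needed.

Deleting a vertex of minimum degree never lowers density. Hence, from at most $ck$
vertices spanning $t$ edges, we can find $k$ vertices of density at least
$k(k-1)/(ck)^2\geq1/(2c^2)$. We call this \emph{pruning}.

(a) Let $\kappa=3k(k+1)$ and $d=\kappa\nu$. Assign words of length $d$ over an
alphabet of size $\kappa$ to the vertices in turn. Choose each symbol of a new word
to minimize the sum, over earlier words, of $2^{\text{agreements so far}}$. A
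uniformly random symbol multiplies this sum by $1+1/\kappa\leq2^{2/\kappa}$ in
expectation. The final sum is therefore at most $N2^{2\nu}\leq2^{3\nu}$, so any two
words agree in at most $3\nu$ positions. Let $D(x)$ be the set of (position,
symbol) pairs of the word of $x$, in a universe of size $n=\kappa d$. Any $k$ of
these sets cover at most $kd$ elements. Any $k+1$ cover at least
$(k+1)d-3\nu\binom{k+1}2=kd+d/2$.

Take $\delta=1/\kappa^2$, so that $(1+\delta)^n\leq e^\nu$. Run the supposed
algorithm with $B=Z(n+\delta(kd+\frac12))\leq2Zn$ and $\eps=\delta/(8\kappa)$. If
there is a $k$-clique, its output $\tau$ has $H(\tau)\geq tL$. Conversely, suppose
$H(\tau)\geq tL$. Since $\eps B\leq Z\delta d/4$, Lemma~\ref{lem:gadget}(b) gives
$|S(\tau)|\leq kd+\frac12+d/4<kd+d/2$. So at most $k$ vertices have
$D(x)\subseteq S(\tau)$. They span $t$ edges and form a $k$-clique. As $1/\eps$ is
polynomial in $k$, both claims follow from the hardness of Clique.

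(b) Let $d=4\nu$ and $n=4kd$, and let each $D(x)$ consist of $d$ independent
uniform samples from $\{1,\ldots,n\}$. The probability that some set of $n/2$
elements contains $D(x)$ for $8k$ different vertices is at most
\[
 N^{8k}\,2^n\,2^{-8kd}\leq2^{-2kd}.
\]
Assume this does not occur. Take $\delta=1/k$, so that $(1+\delta)^n\leq e^{4d}$,
and use $B=Z(n+\delta(n/4+\frac12))\leq2Zn$ and $\eps=\delta/16$. On a graph with a
$k$-clique, the output has $H(\tau)\geq tL$ and
$|S(\tau)|\leq n/4+\frac12+n/8\leq n/2$. Fewer than $8k$ vertices have
$D(x)\subseteq S(\tau)$, and they span at least $t$ edges. Pruning gives a
$128$-approximation for Densest $k$-Subgraph. Since $1/\eps=16k$, the running time
is $f(16k)N^{o(k)}$, which SPCH excludes.

(c) Take $n=N$, $D(x)=\{x\}$, $\delta=1/N$ and $B=Z(n+\delta(k+\frac12))$. We may
assume $t\geq2\alpha$, since bounded $k$ can be handled by enumeration. If there is
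a $k$-clique, the output has $H(\tau)\geq tL/\alpha$. By
Lemma~\ref{lem:gadget}(b), the set $S(\tau)$ then has at most $k$ vertices and
spans at least $\lfloor t/\alpha\rfloor\geq t/(2\alpha)$ edges. For large $N$, no
such set exists in the sparse case of \cite{manurangsi}. Inspecting $S(\tau)$
therefore distinguishes the two cases.

(d) Let $T=1$, $L=2R+1$ and $Z=2R(L+2)$. Use one group for each vertex and one tail
group. For each edge $xy$, request a private path of $L+2$ blocks at times $0$ and
$1$. Its first two blocks lie in groups $x$ and $y$, and the rest lie in the tail
group. Add to each vertex group $Z$ root blocks requested only at time $0$.

Given a $k$-clique, put timeout $1$ on its vertices and on the tail group, and $0$
elsewhere. Then $H\geq tL$ and $C\leq B:=Z(k+\frac12)$. Any profile with $H\geq tL$
and $C\leq\alpha B$ hits at least $t$ tails and has at most $2\alpha k$ vertex
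timeouts of $1$ or more. These vertices span at least $t$ edges. Pruning gives $k$
vertices of density at least $1/(8\alpha^2)$, which again distinguishes the two
cases.
\end{proof}

\section{Use and limitations}
Theorem~\ref{thm:main} gives a single profile for a stated mean occupancy $B/T$,
together with an upper bound on the reward of every profile at that occupancy. When
a price is available, Gupta's single cut is exact and much faster. Our constants
are large, and we report no implementation or experiments. Shallow hierarchies are
easier. At depth $D$, one may use all of the at most $(K+1)^D$ staircases on the
levels of Section~\ref{sec:scheme}, for any $m$. For fixed $D$, the scheme then
runs in time polynomial in both $M$ and $1/\eps$.

The results inherit the assumptions of the trace model: service takes no time,
every access refreshes its whole prefix, and a block may outlive its ancestors.
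The budget limits integrated memory and does not bound peak memory. The guarantee
concerns the recorded trace only. The output can be confined to one shared grid,
but we do not confine it to a different grid for each group. Finally, the matching
lower bound on the exponent rests on SPCH, a strong average-case hypothesis.

\section{Conclusion}
Reuse ages never decrease along a request, so the hits of a group depend only on a
monotone staircase of ancestor timeouts. Memory-time is concave, so polynomially
many such staircases suffice at each fixed accuracy. These two facts extend
timeout optimization from the priced convex hull to the full deterministic
frontier, with no loss of reward and a factor $1+\eps$ in memory-time.

\end{document}
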